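\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dmin}{d_{\min}}

\title{The Stabilizing Value of Adaptive Gradient Methods\\ in Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with function approximation can diverge on off-policy data. In practice it is run with an adaptive optimizer, and Wilson et al.\ asked whether well-tuned stochastic gradient descent (SGD) would serve equally well. We show that the optimizer can decide whether Q-learning converges at all. For overparameterized models we identify a quantity, the \emph{memorization margin}, that depends only on the features and the optimizer. If it is positive, Q-learning converges globally for every Markov decision process and every sampling distribution of full support, with no target network, projection or regularizer. If it is negative, two copies of the model, suitably rescaled, diverge on some process. The margin is never positive for gradient descent. For sign descent and Adam it is positive when most of each example's feature mass is private to it. For the matrix-adaptive method Muon it can be positive even with dense features. Full-batch sign descent and Muon then match the rate of value iteration, up to a factor independent of the sampling distribution. In particular, Muon makes Q-learning converge on wide two-layer ReLU networks whenever the Gram matrix of the unit-norm inputs has least eigenvalue at least $2/3$. On the linearization of such a network, SGD can fail under every step size and momentum schedule.
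\end{abstract}

\section{Introduction}

Adaptive gradient methods are the standard way to train Q-functions. The original deep Q-network used RMSProp~\cite{Mnih}, and most of its successors use Adam~\cite{Adam}. Wilson et al.~\cite{Wilson} showed that in supervised learning such methods can generalize far worse than SGD, because they lean on features that occur in a single example. Their paper closes by noting that Q-learning is not an optimization problem, and by asking why adaptive methods are favored there. Do their dynamics happen to suit it, or would careful tuning of SGD do just as well?

More than speed is at stake, since off-policy Q-learning with function approximation can diverge~\cite{Baird,TVR}. Known guarantees restrict the sampling distribution, require the function approximator to act as an average, or change the algorithm. In this paper, we show that an off-the-shelf optimizer can be enough. The reason is the tendency to memorize that Wilson et al.\ identified. If each sampled value moves toward its own target regardless of the other examples, then the contraction of the Bellman operator survives function approximation. Gradient descent behaves this way only for orthogonal features. Adaptive methods can do so even when every pair of examples overlaps by a constant amount.

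Our analysis has three main findings. First, the sign of a single number, the memorization margin, separates models that converge on every problem from models that, after copying and rescaling, diverge on some problem. Second, the margin has sharp lower bounds in terms of the features. Coordinate-wise methods need private coordinates, whereas Muon needs only that each example make a large enough angle with the span of the others. Third, the guarantee for Muon extends to single-sample updates and to wide neural networks. To our knowledge, this is the first global convergence theorem for plain neural Q-learning that allows every sampling distribution of full support and every discount factor while the tangent kernel is far from diagonal.

\section{Background}

Let $\X$ be the set of state-action pairs of a finite Markov decision process with discount $\gamma\in(0,1)$. The learner samples pairs from a subset $\D=\{1,\dots,n\}\subseteq\X$ with probabilities $d_i\ge \dmin>0$. Pair $i$ yields a reward $R\in[-1,1]$ and either a next state $s'$ or termination. The temporal-difference error of $Q:\X\to\R$ is
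\[
\delta_i(Q)=\E\big[R+\gamma\max_a Q(s',a)\,\big|\,i\big]-Q(i),
\]
where the maximum is $0$ on termination. A finite offline dataset from an infinite state space is a special case: use the states that occur in it and their empirical transitions.

By contraction, there is a unique function $Q^\sharp$ that agrees with $Q$ outside $\D$ and has $\delta_i(Q^\sharp)=0$ on $\D$. We measure progress by
\[
\err(Q)=\|Q-Q^\sharp\|_\infty .
\]
When $\D=\X$, this is the distance to the optimal function $Q^*$. We have $\err(0)\le 1/(1-\gamma)$, and contraction gives
\begin{align}
|\delta_i(Q)-\delta_i(Q')|&\le 2\|Q-Q'\|_\infty, \label{eq:lip}\\
|\delta_i(Q)+(Q-Q^\sharp)(i)|&\le\gamma\err(Q), \label{eq:contr}\\
\max_{\D}|Q^\sharp-Q'^\sharp|&\le\gamma\max_{\X\setminus\D}|Q-Q'|. \label{eq:sharp}
\end{align}
A maximum over the empty set is $0$.

For a model $Q_w$, write $Q_k=Q_{w_k}$. Q-learning moves along
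\begin{equation}\label{eq:G}
G_k=\sum_{i=1}^n y_{k,i}\,\nabla Q_{w_k}(i).
\end{equation}
In the \emph{full-batch} version, $y_{k,i}=d_i\delta_i(Q_k)$. In the \emph{sampled} version, a fresh pair $i_k\sim d$ and transition are drawn, $y_{k,i_k}=R+\gamma\max_aQ_k(s',a)-Q_k(i_k)$, and the other coefficients vanish.

The non-adaptive methods are
\begin{equation}\label{eq:sgd}
w_{k+1}=w_k+\alpha_kG_k+\beta_k(w_k-w_{k-1}),\qquad w_{-1}=w_0,
\end{equation}
with deterministic $\alpha_k,\beta_k\ge0$. This covers SGD and the heavy-ball method. Nesterov's method evaluates $G_k$ at $w_k+\beta_k(w_k-w_{k-1})$ instead.

The simplest adaptive methods normalize the momentum in a chosen norm $\|\cdot\|$ with dual $\|\cdot\|_*$:
\begin{equation}\label{eq:ada}
M_k=\beta M_{k-1}+(1-\beta)G_k,\qquad w_{k+1}=w_k+\alpha_kU(M_k),
\end{equation}
where $M_{-1}=0$, $\beta\in[0,1)$, $\|U(M)\|\le1$ and $\langle M,U(M)\rangle=\|M\|_*$. Table~\ref{tab} lists the cases we need. Without momentum, sign descent~\cite{signSGD} is Adam with its averaging switched off, and Muon~\cite{Carlson,Muon} bears the same relation to Shampoo~\cite{Shampoo,Anthology}. We also treat Adam itself,
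\begin{equation}\label{eq:adam}
w_{k+1}=w_k+\alpha\,\hat m_k\big/\big(\sqrt{\hat v_k}+\epsilon\big),
\end{equation}
where $\hat m_k$ and $\hat v_k$ are the bias-corrected moving averages of $G_k$ and $G_k\circ G_k$ with parameters $\beta_1$ and $\beta_2$. The case $\beta_1=0$ is bias-corrected RMSProp.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
& Normalized gradient & Sign descent & Muon\\ \hline
$\|\cdot\|$ & $\ell_2$ & $\ell_\infty$ & spectral\\
$\|\cdot\|_*$ & $\ell_2$ & $\ell_1$ & nuclear\\
$U(M)$ & $M/\|M\|_2$ & $\sign(M)$ & $AB^T$
\end{tabular}
\caption{Instances of~\eqref{eq:ada}. Here $M=A\Sigma B^T$ is the singular value decomposition with zero singular values dropped, $\sign(0)=0$ and $U(0)=0$.}
\label{tab}
\end{table}

\subsection{Related Work}

Divergence goes back to Baird~\cite{Baird} and Tsitsiklis and Van Roy~\cite{TVR}, and Gordon~\cite{Gordon} showed that approximators that average avoid it. Melo et al.~\cite{Melo} prove convergence of linear Q-learning under a condition that ties the sampling distribution to greedy policies. The analyses of neural Q-learning in~\cite{Cai,XuGu} use conditions of the same kind, together with a projection. Other work changes the algorithm through target networks~\cite{Zhang,Che} or matrix gains~\cite{Zap}. Overparameterization alone does not prevent divergence~\cite{Xiao}.

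The closest work is by Achiam et al.~\cite{Achiam}, who attribute divergence to excessive generalization. Their sufficient condition for stability of the linearized gradient update is
\[
(1+\gamma)\sum_{j\ne i}|K_{ij}|d_j\le(1-\gamma)K_{ii}d_i\quad\text{for all } i,
\]
where $K$ is the tangent kernel, and they propose inverting $K$. We share their sup-norm viewpoint. When $\D=\X$, our condition involves neither $d$ nor $\gamma$, and it allows constant off-diagonal entries however large $n$ is. Qiao et al.~\cite{AdamO} give a local spectral criterion for Adam in temporal-difference learning, with the preconditioner frozen. Our results are global and rely on the preconditioner changing.

Adam and Muon are known to make progress on rare examples in supervised learning~\cite{Kunstner,WangMuon}. A norm with nonnegative margin is orthant-monotonic in the sense of Gries~\cite{Gries}. Our bound on Adam's average speed adapts an argument of Xie and Li~\cite{XieLi}, and our treatment of wide networks uses standard ideas from~\cite{Daniely,Du,Chizat}.

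\section{The potential benefits of adaptivity}

This section develops one principle: \emph{an optimizer that moves every example toward its own target, whatever the other examples ask for, inherits the convergence of value iteration.} We begin with linear models $Q_w(x)=\langle\phi(x),w\rangle$ started at $w_0=0$, and write $\phi_i=\phi(i)$.

\subsection{Non-adaptive methods}

Non-adaptive methods see the features only through the kernel $K_{ij}=\langle\phi_i,\phi_j\rangle$. Any fixed overlap between examples destabilizes them once $n$ is large. Consider the \emph{funnel} process. It has one action and $n$ states, all sampled uniformly. States $1,\dots,n-2$ lead to state $n-1$, which leads to state $n$, which terminates.

\begin{proposition}\label{prop:sgd}
Let $K$ be a positive multiple of $I+\rho\one\one^T$ with $\rho>0$. Suppose $n\ge(3+2\rho)(3+6\rho)/\rho$ and $\gamma\ge1-1/n$. For almost every reward vector on the funnel there are $c_1,c_2>0$ such that SGD, heavy ball and Nesterov's method, full-batch or sampled, satisfy
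\[
\E\,\err(Q_k)\ge c_1\prod_{j<k}(1+c_2\alpha_j)
\]
for all schedules $\alpha_j,\beta_j\ge0$.
\end{proposition}

\begin{proof}
Rescaling the step sizes, we may take $K=I+\rho\one\one^T$. Let $P$ be the transition matrix and $L=I-\gamma P$. With $z=1+s$, the matrix determinant lemma gives $\det(sI+KL)=z^n(1+\rho\one^Th)$, where $zh=L\one+\gamma Ph$. Thus
\[
h_n=\frac1z,\qquad h_{n-1}=\frac{1-\gamma}{z}+\frac{\gamma}{z^2},\qquad h_i=\frac{1-\gamma}{z}+\frac{\gamma(1-\gamma)}{z^2}+\frac{\gamma^2}{z^3}\quad(i\le n-2).
\]
Hence $\det(sI+KL)=z^{n-3}F(s)$, where
\[
F(s)=s^3+(3+a_2)s^2+(3+2a_2+a_1)s+1+\rho n,
\]
$a_2=\rho(1+(n-1)(1-\gamma))\le2\rho$ and $a_1=\rho\gamma(1+(n-2)(1-\gamma))\le2\rho$. The assumption on $n$ gives $F(-3-a_2)>0$, so $F$ has a real root below $-3-a_2$. The other two roots have positive sum. Since $F>0$ on $[0,\infty)$, they form a conjugate pair with positive real part.

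So $-KL/n$ has a left eigenvector $\ell$ whose eigenvalue $s$ has $\operatorname{Re}s>0$. Put $e_k=\ell^T\E(Q_k-Q^*)$. For almost every reward vector, $e_0\ne0$. The updates are affine, so the ratios $t_k=e_k/e_{k-1}$ satisfy $t_0=1$ and
\[
t_{k+1}=1+\alpha_ks+\beta_k(1-1/t_k)\qquad\text{or}\qquad t_{k+1}=(1+\alpha_ks)\big(1+\beta_k(1-1/t_k)\big)
\]
for heavy ball and Nesterov's method respectively. If $|t_k|\ge1$, then $\operatorname{Re}(1-1/t_k)\ge0$, and in both cases $|t_{k+1}|\ge1+\alpha_k\operatorname{Re}s$.
\end{proof}

For instance, a lookup table with one bias feature, $\phi_i=(\mathrm e_i,\tfrac12)$, diverges at $n=100$ and $\gamma=0.99$ whenever $\sum_k\alpha_k=\infty$. No other schedule converges to $Q^*$ either.

\subsection{Adaptive methods}

For $r\in\R^n$ let $N(r)=\|\sum_jr_j\phi_j\|_*$, and let $r^{-i}$ be $r$ with entry $i$ set to zero. The \emph{memorization margin} is
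\begin{equation}\label{eq:margin}
\mu=\min_{i\in\D}\ \inf_{r:\,r_i\ne0}\frac{N(r)-N(r^{-i})}{|r_i|}.
\end{equation}
We also need the largest speeds at which values can move, overall and outside the sample:
\[
\Lambda=\max_{x\in\X}\|\phi(x)\|_*,\qquad \nu=\max_{x\notin\D}\ \sup_r\Big|\Big\langle\phi(x),U\Big(\sum_jr_j\phi_j\Big)\Big\rangle\Big| .
\]
Both $\mu$ and $\nu$ are at most $\Lambda$. A positive margin forces the $\phi_i$ to be linearly independent, so this is a theory of overparameterized models.

\begin{lemma}\label{lem:own}
If $M=\sum_jr_j\phi_j+E$ and $r_i\ne0$, then
$\sign(r_i)\langle\phi_i,U(M)\rangle\ge\mu-2\|E\|_*/|r_i|$.
\end{lemma}

When $E=0$ and $\mu>0$, every example therefore moves in its own direction at speed at least $\mu$, however small its coefficient is.

\begin{proof}
With $U=U(M)$,
\[
r_i\langle\phi_i,U\rangle=\|M\|_*-\Big\langle\sum_{j\ne i}r_j\phi_j,U\Big\rangle-\langle E,U\rangle\ge N(r)-N(r^{-i})-2\|E\|_*. \qedhere
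\]
\end{proof}

For the Euclidean norm, $t\mapsto\|\phi_j+t\phi_i\|_2$ is differentiable at $0$. So with two or more nonzero feature vectors we have $\mu\le0$, and $\mu<0$ unless they are all orthogonal. The other two dual norms have corners, and these make a positive margin possible.

Call a coordinate \emph{private to $i$} if $\phi_i$ is the only sampled feature vector that is nonzero there. Let $p_i$ be the $\ell_1$ mass of $\phi_i$ on its private coordinates, and let $q_i=\|\phi_i\|_1-p_i$. For $x\notin\D$, let $q(x)$ be the $\ell_1$ mass of $\phi(x)$ on coordinates used by some sampled pair.

\begin{lemma}\label{lem:margins}
\begin{enumerate}
\item[(a)] For sign descent, $\mu\ge\min_i(p_i-q_i)$ and $\nu\le\max_{x\notin\D}q(x)$. The first bound is an equality for nonnegative features.
\item[(b)] For Muon, let $\phi_i=b_ia_i^T$. Let $\theta_i\in[0,\pi/2]$ be the angle between $a_i$ and the span of the other $a_j$, and define $\theta'_i$ likewise for $b_i$. Then
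\[
\mu\ge\min_i\|a_i\|_2\|b_i\|_2\,(\sin\theta_i\sin\theta_i'-\cos\theta_i\cos\theta_i'),
\]
with equality when $n=2$. In particular, $\mu>0$ if $\theta_i+\theta_i'>\pi/2$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding $r_i\phi_i$ raises the $\ell_1$ norm by $|r_i|p_i$ on the private coordinates and lowers it by at most $|r_i|q_i$ elsewhere. For nonnegative features, equality holds when $r_j=1$ for $j\ne i$ and $r_i$ is small and negative. The bound on $\nu$ holds because $U$ vanishes on unused coordinates.

(b) Split $a_i=a_\parallel+a_\perp$ and $b_i=b_\parallel+b_\perp$ along the spans of the other vectors, and let $H=\sum_{j\ne i}r_jb_ja_j^T$. As in the usual description of the nuclear norm's subdifferential, consider
\[
V=U(H)+\sign(r_i)\frac{b_\perp a_\perp^T}{\|b_\perp\|_2\|a_\perp\|_2},
\]
dropping the second term if its numerator vanishes. The two terms have orthogonal row spaces and orthogonal column spaces, so $\|V\|\le1$. Therefore
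\[
N(r)\ge\langle H+r_ib_ia_i^T,V\rangle\ge\|H\|_*+|r_i|\big(\|a_\perp\|_2\|b_\perp\|_2-\|a_\parallel\|_2\|b_\parallel\|_2\big).
\]
For $n=2$ and unit vectors,
\[
N(1,t)^2=1+t^2+2t\langle a_1,a_2\rangle\langle b_1,b_2\rangle+2|t|\sin\theta_2\sin\theta_2'.
\]
Letting $t\to0$ with the worse sign attains the bound, and other lengths follow by scaling.
\end{proof}

Part (a) describes data like the example of Wilson et al., with a few common features and many that occur once. Part (b) needs no sparsity and is invariant under rotations. Rank-one features are the relevant case, because the gradient of a network's output with respect to a fully connected layer has rank one. If each layer is normalized separately, then $N$ is a sum over layers, and the lower bounds for each example add.

\subsection{Adaptivity can stabilize}

The next lemma concerns functions only, and makes no reference to a model.

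\begin{lemma}\label{lem:step}
Let $0\le\mu\le\Lambda$, $\err(Q)\le B$ and $0\le h\le(1-\gamma)B/(4\Lambda)$. Suppose that $|Q'-Q|\le\Lambda h$ on $\D$, that $|Q'-Q|\le\nu h$ outside $\D$, and that
\[
\sign(\delta_i(Q))\,(Q'-Q)(i)\ge\mu h\quad\text{whenever}\quad|\delta_i(Q)|>(1-\gamma)B/2 .
\]
Then $\err(Q')\le B-(\mu-\gamma\nu)h$.
\end{lemma}

\begin{proof}
Fix $i\in\D$. If $(Q-Q^\sharp)(i)>(1+\gamma)B/2$, then~\eqref{eq:contr} gives $\delta_i(Q)<-(1-\gamma)B/2$, and so $(Q'-Q^\sharp)(i)\le B-\mu h$. Otherwise
\[
(Q'-Q^\sharp)(i)\le(1+\gamma)B/2+\Lambda h\le B-\Lambda h\le B-\mu h.
\]
The lower bound is symmetric. By~\eqref{eq:sharp}, replacing $Q^\sharp$ with $Q'^\sharp$ costs at most $\gamma\nu h$.
\end{proof}

Put $\kappa=\mu-\gamma\nu$, which equals $\mu$ when every pair is sampled. Define the \emph{geometric schedule} by
\begin{equation}\label{eq:geo}
c=\frac{(1-\gamma)(1-\beta)}{32\Lambda},\qquad B_k=\frac{(1-\kappa c/2)^k}{1-\gamma},\qquad\alpha_k=cB_k .
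\end{equation}

\begin{theorem}\label{thm:main}
Suppose $\kappa>0$. For all rewards, transitions, sampling probabilities and $\beta\in[0,1)$, the full-batch iteration~\eqref{eq:ada} satisfies the following.
\begin{enumerate}
\item[(a)] If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then $\err(Q_k)\to0$.
\item[(b)] If $\alpha_k=\alpha$, then $\err(Q_k)\le\max\{(1-\gamma)^{-1}-\kappa\alpha k,\ \alpha/c\}$.
\item[(c)] Under the geometric schedule, $w_k$ converges and $\err(Q_k)\le B_k$.
\end{enumerate}
\end{theorem}

Part (c) is the rate of value iteration up to a factor $O(\Lambda/(\kappa(1-\beta)))$, which does not involve $d$. It needs no coverage assumption. On the table with a bias feature, where SGD diverges, sign descent has $\Lambda/\kappa=3$ for every $n\ge2$.

\begin{proof}
We show that $\err(Q_k)\le B_k$ for every positive sequence with
\begin{equation}\label{eq:envelope}
B_0\ge\err(Q_0),\qquad \alpha_k\le cB_k,\qquad B_{k+1}\ge B_k-\kappa\alpha_k .
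\end{equation}
Let $\tau_k=1-\beta^{k+1}$ and $\pi_t=(1-\beta)\beta^t/\tau_k$ for $0\le t\le k$. Then $M_k=\sum_ir_i\phi_i$, where
\[
r_i=\tau_kd_i\bar\delta_i,\qquad \bar\delta_i=\sum_{t=0}^k\pi_t\,\delta_i(Q_{k-t}).
\]
Since $\kappa c\le(1-\beta)/2$, we have $B_{k-t}\le(2/(1+\beta))^tB_k$. Also $\sum_{t'\ge t}\pi_{t'}\le\beta^t$, and step $j$ changes $Q$ by at most $\Lambda\alpha_j$. By~\eqref{eq:lip},
\begin{equation}\label{eq:stale}
|\bar\delta_i-\delta_i(Q_k)|\le\sum_{t=1}^k2\Lambda\beta^t\alpha_{k-t}\le2\Lambda cB_k\sum_{t\ge1}\Big(\frac{2\beta}{1+\beta}\Big)^t\le\frac{(1-\gamma)B_k}{8}.
\end{equation}
So $r_i$ has the sign of $\delta_i(Q_k)$ whenever $|\delta_i(Q_k)|>(1-\gamma)B_k/2$. Lemmas~\ref{lem:own} and~\ref{lem:step}, with $h=\alpha_k$, complete the induction.

The bounds in (b) and (c) satisfy~\eqref{eq:envelope}, and the steps in (c) are summable. For (a), take $B_0=\max\{(1-\gamma)^{-1},\alpha_0/c\}$ and $B_{k+1}=\max\{B_k-\kappa\alpha_k,\alpha_{k+1}/c\}$. For any $\zeta>0$, eventually $\alpha_k/c<\zeta$. From then on $B_k$ falls until it is below $\zeta$, and it stays there.
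\end{proof}

Only the sign of each coefficient $r_i$ mattered in this proof. Momentum can therefore average out the noise of single transitions.

\begin{theorem}\label{thm:sampled}
Suppose $\kappa>0$, and let $\zeta,\xi\in(0,1)$. Run the sampled iteration~\eqref{eq:ada} with the momentum in~\eqref{eq:beta}, using $\lceil1/(1-\beta)\rceil$ steps of size zero followed by the geometric schedule. With probability at least $1-\xi$, it has $\err(Q_T)\le\zeta$ after
\[
T=\tilde O\left(\frac{(\Lambda/\kappa)^3}{\dmin(1-\gamma)^5\zeta^2}\right)
\]
transitions, where $\tilde O$ hides logarithms of these quantities and of $1/\xi$.
\end{theorem}

For constant $\Lambda/\kappa$, this is within a factor $1/(1-\gamma)$ and logarithms of the bound for tabular Q-learning in~\cite{Li}. The proof is in Appendix~\ref{app:robust}.

A single step of Adam can exceed $\alpha$ in a coordinate, but its average over a long window can barely do so. As a result, Adam needs no stronger condition on the features than the one for sign descent in Lemma~\ref{lem:margins}(a).

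\begin{theorem}\label{thm:adam}
Suppose $\kappa:=\min_i(p_i-q_i)-\gamma\max_{x\notin\D}q(x)>0$. Let $\Lambda=\max_x\|\phi(x)\|_1$, and let $\phi_{\min}$ be the smallest magnitude of a private entry. Let $0\le\beta_1\le\beta_2<1$, $\zeta\in(0,1)$ and
\[
0<\epsilon\le\kappa\,\dmin\phi_{\min}(1-\gamma)\zeta/(24\Lambda).
\]
Then for all rewards and transitions, full-batch Adam with any step size $0<\alpha\le\alpha_*$ has $\err(Q_k)\le2\zeta$ for all $k\ge3/((1-\gamma)\kappa\alpha)$. The threshold $\alpha_*$ is given in~\eqref{eq:alphastar}, and it depends on $d$ only through $\log(1/\epsilon)$.
\end{theorem}

The default values $\beta_1=0.9$ and $\beta_2=0.999$ are covered. The proof is in Appendix~\ref{app:adam}.

\subsection{Adaptivity can fail}

For sign descent and Muon, two operations preserve the sign of the margin. One is multiplying a feature vector by a positive constant. The other is placing two copies of a model on disjoint coordinates, or on the diagonal blocks of a matrix. Once these operations are allowed, Theorem~\ref{thm:main} has a converse.

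\begin{theorem}\label{thm:converse}
Suppose $\mu<0$ for sign descent or Muon, and fix $\gamma\in(0,1)$. Take two copies of the model. One can rescale a single feature vector in each copy, and choose a deterministic one-action process and a sampling distribution of full support, so that $Q^*$ is representable and yet the full-batch iteration has $\err(Q_k)\to\infty$. This holds for every $\beta$ and every schedule with $\sum_k\alpha_k=\infty$. In the case of sign descent, it also holds for Adam with $\epsilon=0$ and the convention $0/0=0$.
\end{theorem}

\begin{proof}
As in Lemma 3.1 of~\cite{Wilson}, we confine the whole trajectory to a ray. Choose $i$ and $\tilde r$ with $N(\tilde r)<N(\tilde r^{-i})$. By continuity, we may assume that $\tilde r$ has no zero entry. Let $r$ be $\tilde r$ with entry $i$ multiplied by a positive factor so small that $N(r)>N(\tilde r)$. Put $U=U(\sum_jr_j\phi_j)$ and $f_j=\langle\phi_j,U\rangle$. Since $N(\tilde r)\ge N(r)+(\tilde r_i-r_i)f_i$, we get $r_if_i<0$.

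Extend $r$, $f$ and $U$ to the second copy by changing their signs. Call the two copies of $i$ \emph{exits}. Multiply the feature vector of state $x$ by $g_x$, where $g_x=g>\|f\|_\infty/(\gamma|f_i|)$ at the exits and $g_x=1$ elsewhere. Let the exits terminate. Send every other state $x$ to the exit whose value of $f$ has the sign of $r_x$. Then
\[
\delta^\circ=(\gamma P-I)(g_xf_x)_x
\]
has the same signs as $r$. Take rewards $t_0\delta^\circ$ with $t_0>0$ small, and take $d_x\propto r_x/(g_x\delta_x^\circ)$.

At $w=tU$ the vector of errors is $(t_0+t)\delta^\circ$. Thus $Q^*=Q_{-t_0U}$. For $t\ge0$, the direction~\eqref{eq:G} is a positive multiple of $\sum_xr_x\phi_x$, where $\phi_x$ denotes the unscaled features. By induction $w_k=(\sum_{j<k}\alpha_j)U$, so the error diverges.

Adam also moves along $U$ by positive amounts. If their sum were finite, then $G_k$ would converge to a nonzero limit and the amounts would tend to $\alpha$, a contradiction.
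\end{proof}

By the equality cases in Lemma~\ref{lem:margins}, neither the threshold $p_i=q_i$ nor the threshold $\theta_i+\theta_i'=\pi/2$ can be lowered.

Matrix adaptivity can succeed where all coordinate-wise scalings fail. Take two states with $\phi_i=a_ia_i^T$, $a_1=(3,1)$ and $a_2=(6,18)$. The angles have cosine $3/5$, so Muon converges on every process. Now let state $1$ give reward $1$ and lead to state $2$, which gives reward $0$ and terminates. Let $\gamma\ge1/2$ and $d_2\le d_1/1296$. Entrywise, $4\phi_1\le\phi_2\le324\phi_1$. Hence for every $w\ge0$,
\[
\delta_1\ge1+Q_w(2)/4,\qquad\delta_2=-Q_w(2),\qquad G\ge d_1\phi_1>0 .
\]
With full batches, any positive diagonal preconditioners and any nonnegative momentum keep $w\ge0$, so $\delta_1\ge1$ forever. This includes AdaGrad, RMSProp and Adam.

\section{Neural Networks}

We now show that the margin is positive for ordinary networks on dense inputs. Identify each pair in $\X$ with a unit input vector $x$, and let
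\[
Q_W(x)=\frac1{\sqrt m}\sum_{j=1}^mv_j\,\sigma(\langle W_j,x\rangle).
\]
Only $W$ is trained. The first $m/2$ rows of $W_0$ are independent standard Gaussian vectors with $v_j=1$. The remaining rows repeat them with $v_j=-1$, so that $Q_0=0$.

We assume that $\sigma$ is Lipschitz and that $\sigma'$ is Lipschitz on each side of $0$, with a one-sided value at $0$. Let $\psi(t)=\E\,\sigma'(Z)\sigma'(Z')$ for standard Gaussians with correlation $t$, and scale $\sigma$ so that $\psi(1)=1$.

\begin{theorem}\label{thm:net}
Suppose the Gram matrix of the sampled inputs is at least $\lambda I$ with $\lambda>0$, and put $\psi_0=\psi(1-\lambda)$. Let $\nu_0$ be the largest norm of the projection of an unsampled input onto the span of the sampled ones. Suppose
\[
2\kappa:=\sqrt{\lambda(1-\psi_0)}-\sqrt{(1-\lambda)\psi_0}-\gamma\nu_0>0,
\]
and set $\Lambda=2$. Let $m$ exceed a polynomial, depending only on $\sigma$, in $n$, $1/\kappa$, $1/(1-\gamma)$, $1/\dmin$ and $\log(|\X|/\xi)$. Then with probability at least $1-\xi$ over $W_0$, the following hold for all rewards and transitions.
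\begin{enumerate}
\item[(a)] Full-batch Muon with any momentum and the geometric schedule has $\err(Q_k)\le B_k$ for all $k$. If $\beta=0$, the width need not depend on $\dmin$.
\item[(b)] If the polynomial also includes $1/\zeta$, sampled Muon satisfies the conclusion of Theorem~\ref{thm:sampled}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:net}. When every pair is sampled, the hypothesis reduces to
\[
\psi(1-\lambda)<\lambda .
\]
For ReLU, $\psi(t)=1-\arccos(t)/\pi$ and every $\lambda\ge0.63$ qualifies. At $\lambda=2/3$ we have $2\kappa>0.06$. There is no condition on the largest eigenvalue, which can be of order $n$. For example, each input may be an arbitrary signal plus independent high-dimensional noise of twice its energy. For $\sigma(z)\propto\sin(az)$ we have $\psi(t)=\cosh(a^2t)/\cosh(a^2)$, so any $\lambda>0$ qualifies at a frequency that does not depend on $n$.

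Gradient descent fails on the same networks.

\begin{proposition}\label{prop:netsgd}
Let $0<\lambda<1$ and $\psi_0>0$, and let all pairs of distinct inputs have inner product $1-\lambda$. Consider the funnel, with $n$ and $\gamma$ as in Proposition~\ref{prop:sgd} for $\rho=(1-\lambda)\psi_0/(1-(1-\lambda)\psi_0)$.
\begin{enumerate}
\item[(a)] With probability tending to one as $m\to\infty$, the conclusion of Proposition~\ref{prop:sgd} holds for the linearization of the network at $W_0$.
\item[(b)] There are rewards and $\bar\alpha>0$ with the following property. For every $H$, with probability tending to one as $m\to\infty$, full-batch gradient descent on the network itself reaches $\err(Q_k)>H$ under every schedule with $\alpha_k\le\bar\alpha$ and $\sum_k\alpha_k=\infty$.
\end{enumerate}
\end{proposition}

For ReLU and $\lambda=2/3$ we have $\rho\approx0.254$, so $n=100$ and $\gamma=0.99$ again suffice.

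\section{Conclusion}

For Q-learning, no tuning of step sizes and momentum can replace adaptivity. A positive memorization margin makes off-policy Q-learning converge on every problem, and the Euclidean norm never provides one. Adam obtains it from private features, the same kind of feature that makes it overfit in supervised learning. Muon obtains it from the part of each example that lies outside the span of the others.

These results have limits. They require overparameterization, and they say nothing about accuracy on pairs that are never sampled. The network theorem keeps the weights near initialization and uses exact polar factors. Convergence of Adam is proved only for full batches. The converse does not cover $0\le\mu\le\gamma\nu$, and a particular model with negative margin may still be stable before it is rescaled. The most useful next step would be to determine whether networks that learn features maintain a positive margin. The angles in Lemma~\ref{lem:margins} can be measured during training, so this question is open to experiment as well as to proof.

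\appendix

\section{Sampled updates and nearly linear models}\label{app:robust}

Theorem~\ref{thm:sampled} is the case $\eta=0$ of the following statement, which we also need for networks.

\begin{proposition}\label{prop:robust}
Let the features $\phi$ have margin at least $\mu$, let $0<\kappa\le\mu-\gamma\nu$ and $\mu\le\Lambda$, and put $\omega=2/(\kappa(1-\gamma))$ and $\Delta=5\Lambda/(\kappa(1-\gamma))$. Consider a model with $Q_0=0$ whose increments along segments are the integrals of its gradients. Suppose that
\[
\|\nabla Q_w(x)\|_*\le\Lambda\quad\text{and}\quad\|\nabla Q_w(x)-\phi(x)\|_*\le\eta\qquad\text{whenever }\|w-w_0\|\le\omega .
\]
Suppose also that step $k$ of~\eqref{eq:ada} changes unsampled values by at most $\nu\alpha_k$.
\begin{enumerate}
\item[(a)] If $\eta\le\kappa\dmin(1-\gamma)/50$, the conclusion of Theorem~\ref{thm:main}(c) holds.
\item[(b)] If $\eta\le\kappa\dmin(1-\gamma)\zeta/(50\Delta)$, the conclusion of Theorem~\ref{thm:sampled} holds.
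\end{enumerate}
\end{proposition}

\begin{proof}
The geometric schedule has $\sum_k\alpha_k=\omega$, so the iterates stay in the ball. Hence $\|Q_k\|_\infty\le\Lambda\omega$ and $\|y_k\|_1\le1+2\Lambda\omega\le\Delta$. In (b), hold $B_k$ at $B_0$ during the steps of size zero. In both cases $B_{k+1}=B_k-\kappa\alpha_k/2$, and~\eqref{eq:stale} holds with the same proof.

Suppose $\err(Q_j)\le B_j$ for all $j\le k$, and that $\alpha_k>0$. Put
\[
r=\sum_{t=0}^k(1-\beta)\beta^ty_{k-t},\qquad S=\sum_{t=0}^k(1-\beta)\beta^t\|y_{k-t}\|_1 .
\]
Then $M_k=\sum_ir_i\phi_i+E$ with $\|E\|_*\le\eta S$. Fix $i$ with $|\delta_i(Q_k)|>(1-\gamma)B_k/2$. It suffices to show that
\begin{equation}\label{eq:goal}
\sign r_i=\sign\delta_i(Q_k)\qquad\text{and}\qquad2\eta S/|r_i|+\eta\le\kappa/2 .
\end{equation}
Indeed, by Lemma~\ref{lem:own} the value at $i$ then moves toward its target by at least $(\mu-\kappa/2)\alpha_k$, and Lemma~\ref{lem:step} gives $\err(Q_{k+1})\le B_{k+1}$.

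(a) By~\eqref{eq:stale}, $r_i$ has the right sign and $|r_i|\ge\frac38\tau_kd_i(1-\gamma)B_k$. By~\eqref{eq:contr}, $\|y_j\|_1\le2B_j$. The law $\pi$ is stochastically dominated by the untruncated geometric law, so
\[
S\le2\tau_kB_k\sum_{t\ge0}(1-\beta)\Big(\frac{2\beta}{1+\beta}\Big)^t\le4\tau_kB_k .
\]
Thus $S/|r_i|\le11/(\dmin(1-\gamma))$, which gives~\eqref{eq:goal}.

(b) For a number $\iota\ge1$ fixed below, set
\begin{equation}\label{eq:beta}
1-\beta=\frac{\dmin(1-\gamma)^2\zeta^2}{1024\,\Delta^2\iota},
\end{equation}
and let $T$ be the first index with $B_T\le\zeta$. We have $r_i=\tau_kd_i\bar\delta_i+Z_{k,i}$, where
\[
Z_{k,i}=\sum_{j\le k}(1-\beta)\beta^{k-j}\big(y_{j,i}-d_i\delta_i(Q_j)\big).
\]
For fixed $k$ and $i$, the terms are martingale differences bounded by $b=2(1-\beta)\Delta$, and their conditional variances sum to at most $V=(1-\beta)d_i\Delta^2$. Freedman's inequality~\cite{Freedman} states that such a sum exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2V+2bz/3))$. For $z=d_i(1-\gamma)\zeta/16$, this is at most $2e^{-\iota}$. Since
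\[
T=O\left(\frac{\Lambda}{\kappa(1-\gamma)(1-\beta)}\log\frac{e}{(1-\gamma)\zeta}\right)
\]
grows linearly in $\iota$, a logarithmic $\iota$ gives $2nTe^{-\iota}\le\xi$, and $T$ then has the stated order.

With probability at least $1-\xi$, therefore, $|Z_{k,i}|\le d_i(1-\gamma)\zeta/16$ for all $i$ and all $k<T$. After the steps of size zero, $\tau_k\ge1/2$. For $k<T$ we have $B_k>\zeta$, so $r_i$ has the right sign and $|r_i|\ge(\frac3{16}-\frac1{16})d_i(1-\gamma)\zeta$. Since $S\le\Delta$, this gives~\eqref{eq:goal}.
\end{proof}

\section{Full details for Adam}\label{app:adam}

We prove Theorem~\ref{thm:adam}. Put $\eta=\kappa/(4\Lambda)$, $\Gamma=4\Lambda/(1-\gamma)$, $\epsilon_1=(1-\beta_1)\epsilon^2$, and
\begin{equation}\label{eq:alphastar}
J=\left\lceil\frac{2+\log(1+\Gamma^2/\epsilon_1)}{\eta(1-\beta_1)(1-\beta_2)}\right\rceil,\qquad\alpha_*=\frac{\eta(1-\gamma)\zeta\sqrt{1-\beta_2}}{24\Lambda J}.
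\end{equation}

\paragraph{A speed limit.} Fix a coordinate, with gradients $g_k$ and normalized updates $u_k=\hat m_k/(\sqrt{\hat v_k}+\epsilon)$. Set $g_k=0$ for $k<0$. Let $Y_k$ and $V_k$ be the exponential averages of $g_k^2+\epsilon_1$ over the infinite past, with parameters $\beta_1$ and $\beta_2$. Jensen's inequality gives $\hat m_k^2\le Y_k/(1-\beta_1^{k+1})$. Since $\beta_1\le\beta_2$, we also have $(1-\beta_1^{k+1})(\hat v_k+\epsilon^2)\ge V_k$. Substituting $g_k^2+\epsilon_1=(V_k-\beta_2V_{k-1})/(1-\beta_2)$ into $Y_k$ yields
\[
u_k^2\le\frac{Y_k}{V_k}=1+\frac{\beta_2-\beta_1}{1-\beta_2}\sum_{t\ge1}(1-\beta_1)\beta_1^{t-1}\Big(1-\frac{V_{k-t}}{V_k}\Big).
\]
In particular $u_k^2\le1/(1-\beta_2)$. So each step changes $Q$ by at most $s=\alpha\Lambda/\sqrt{1-\beta_2}$ and $\err(Q)$ by at most $2s$, where
\begin{equation}\label{eq:small}
4sJ\le\eta(1-\gamma)\zeta/6 .
\end{equation}

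Now take a window of $J$ consecutive steps, and suppose $|g_k|\le\Gamma$ up to its end. Use $1-V_{k-t}/V_k\le\log(V_k/V_{k-t})$. For fixed $t$, the sum of these logarithms over the window telescopes to at most $t\log(1+\Gamma^2/\epsilon_1)$. Since $\sum_tt(1-\beta_1)\beta_1^{t-1}=1/(1-\beta_1)$, we get $\sum u_k^2\le(1+\eta)J$. Hence, over the window,
\begin{equation}\label{eq:speed}
\sum|u_k|\le(1+\eta)J .
\end{equation}

\paragraph{Induction over windows.} We claim that at every multiple $a$ of $J$,
\[
\err(Q_a)\le B:=\max\{\zeta,\ (1-\gamma)^{-1}-\kappa\alpha a/2\}.
\]
This holds at $a=0$. Assume it holds up to $a$. By~\eqref{eq:small}, the error is at most $2/(1-\gamma)$ until time $a+J$. So all gradient coordinates are at most $\Gamma$ until then, and~\eqref{eq:speed} applies.

Fix $i$ such that $\delta:=\delta_i(Q_a)$ has $|\delta|>(1-\gamma)B/2$. On a coordinate $j$ private to $i$, the gradient is $d_i\phi_{ij}\delta_i(Q_k)$. For $k$ in the window and $0\le t\le k$, we have $|\delta_i(Q_{k-t})-\delta|\le2s(J+t)$. Under either set of bias-corrected weights, the root mean square of $t$ is at most $2/(1-\beta_2)\le J$. By Minkowski's inequality and~\eqref{eq:small},
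\[
\Big|\frac{\hat m_k}{d_i\phi_{ij}}-\delta\Big|\le\frac{\eta|\delta|}3,\qquad\Big|\frac{\sqrt{\hat v_k}}{d_i|\phi_{ij}|}-|\delta|\Big|\le\frac{\eta|\delta|}3 .
\]
The assumption on $\epsilon$ gives $\epsilon/(d_i|\phi_{ij}|)\le\eta|\delta|/3$. Therefore
\[
\sign(\delta\phi_{ij})\,u_k\ge\frac{1-\eta/3}{1+2\eta/3}\ge1-\eta .
\]

Put $h=\alpha J$. Over the window, the value at $i$ moves toward its target by at least
\[
h\big((1-\eta)p_i-(1+\eta)q_i\big)\ge h(p_i-q_i-\eta\Lambda).
\]
Every value moves by at most $2\Lambda h$, and an unsampled value moves by at most $(q(x)+\eta\Lambda)h$. Since $h\le(1-\gamma)B/(8\Lambda)$, Lemma~\ref{lem:step} gives
\[
\err(Q_{a+J})\le B-(\kappa-2\eta\Lambda)h=B-\kappa h/2 ,
\]
which proves the claim. Within a window the error grows by at most $2sJ\le\zeta$, and $J\le1/((1-\gamma)\kappa\alpha)$. The theorem follows. \qed

\section{Full details for neural networks}\label{app:net}

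\paragraph{Proof of Theorem~\ref{thm:net}.} The gradient is $\nabla Q_W(x)=b_W(x)x^T$, where $b_W(x)=m^{-1/2}\,v\circ\sigma'(Wx)$. Along a segment, each preactivation is either constant or vanishes at most once, so increments of $Q$ are integrals of this gradient. Let $\phi(x)=b_{W_0}(x)x^T$ and $\iota=\log(e|\X|/\xi)$. Constants below depend only on $\sigma$. The two probabilistic estimates each hold with probability at least $1-\xi/2$.

\emph{The margin.} Write the Gram matrix of the sampled inputs as $\lambda I+C$, where $C\succeq0$ has diagonal entries $1-\lambda$. The Hermite expansion of $\sigma'$ shows that $\psi$ is a power series with nonnegative coefficients~\cite{Daniely}. Applying $\psi$ entrywise and using the Schur product theorem,
\[
\psi[\lambda I+C]=\psi[C]+(1-\psi_0)I\succeq(1-\psi_0)I .
\]
By Hoeffding's inequality, $\langle b_{W_0}(x),b_{W_0}(x')\rangle=\psi(\langle x,x'\rangle)+O(\sqrt{\iota/m})$ for all $x,x'\in\X$.

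The squared distance from one vector of a family to the span of the others is at least the least eigenvalue of their Gram matrix. In the notation of Lemma~\ref{lem:margins}(b), it follows that $\|a_\perp\|_2^2\ge\lambda$ and $\|a_\parallel\|_2^2\le1-\lambda$. Up to errors $O(n\sqrt{\iota/m})$, it also follows that $\|b_\perp\|_2^2\ge1-\psi_0$ and $\|b_\parallel\|_2^2\le\psi_0$. For polynomially large $m$, the margin is therefore at least
\[
\mu:=\sqrt{\lambda(1-\psi_0)}-\sqrt{(1-\lambda)\psi_0}-\kappa/2 .
\]

\emph{Near linearity.} By a Chernoff bound, for every $x\in\X$ at most $O(m^{2/3}+\iota)$ entries of $W_0x$ have magnitude at most $m^{-1/3}$. If $\|W-W_0\|\le\omega$, then $\|(W-W_0)x\|_2\le\omega$, so at most $\omega^2m^{2/3}$ entries move by more than $m^{-1/3}$. All other entries keep their sign, and $\sigma'$ is Lipschitz there. Hence
\[
\|\nabla Q_W(x)-\phi(x)\|_*=\|b_W(x)-b_{W_0}(x)\|_2\le\eta:=O\big((1+\omega)m^{-1/6}+\sqrt{\iota/m}\big).
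\]
For polynomially large $m$, we also get $\|b_W(x)\|_2\le1+\kappa/2\le\Lambda$ throughout the ball.

\emph{Unsampled pairs.} The rows of $M_k$, and hence those of $U(M_k)$, lie in the span of the sampled inputs. So $\|U(M_k)x\|_2\le\nu_0\le1$ for $x\notin\D$, and we may take $\nu=\nu_0+\kappa/2$.

We now have $\mu-\gamma\nu\ge\kappa$, and Proposition~\ref{prop:robust} gives both parts of the theorem. For the last claim of (a), let $\beta=0$. Then $M_k$ is an exact combination of the current gradients $b_{W_k}(x)x^T$, with coefficients $d_i\delta_i(Q_k)$. The Gram matrix of the vectors $b_{W_k}(x)$ is within $O(n\eta)$ of its initial value. So the current gradients have margin at least $\mu$ at a width that does not depend on $d$. Lemma~\ref{lem:own} with $E=0$ gives speed at least $\mu-2\eta\ge\mu-\kappa/2$, and Lemma~\ref{lem:step} applies directly. \qed

\paragraph{Proof of Proposition~\ref{prop:netsgd}.} As $m\to\infty$, the kernel of the linearization converges in probability to $K_{ij}=\langle x_i,x_j\rangle\psi(\langle x_i,x_j\rangle)$, which is a positive multiple of $I+\rho\one\one^T$. The proof of Proposition~\ref{prop:sgd} shows that $A=-KL/n$ has two eigenvalues with positive real part and that all its other eigenvalues are negative. The rest of that proof uses only the existence of an eigenvalue with positive real part, which survives small perturbations. This proves (a).

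For (b), solve a Lyapunov equation on each of the stable and unstable subspaces of $A$. This gives a quadratic form $V$ that is positive definite on the unstable subspace and satisfies $\langle\nabla V(e),Ae\rangle\ge\|e\|_2^2$ for all $e$. Write $e_k=Q_k-Q^*$, and choose rewards so that $e_0=-Q^*$ is a nonzero vector in the unstable subspace.

While the weights remain in any fixed ball, near linearity gives $e_{k+1}=e_k+\alpha_k(A+E_k)e_k$, where $\sup_k\|E_k\|\to0$ in probability as $m\to\infty$. For small $\bar\alpha$ and large $m$, there is thus a constant $c'>0$ with
\[
V(e_{k+1})\ge V(e_k)+\alpha_k\|e_k\|_2^2/2\ge(1+c'\alpha_k)V(e_k).
\]
So the error exceeds $H$ before $\sum_j\alpha_j$ passes a constant that depends on $H$ but not on $m$. Until then $\|G_k\|\le4H$, so the weights do remain in a ball whose radius is independent of $m$. \qed

\end{document}
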